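# How Often Must Thompson Sampling Resample in Linear-Quadratic Control?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the frequentist regret of Thompson sampling (TS) in linear quadratic (LQ) control depends on how often a new parameter is drawn. We prove upper and lower bounds of the same form on the $(1-\delta)$-quantile of the regret, in every dimension and for a general class of resampling schedules. With the lazy updates used by optimistic algorithms, the quantile is $\sqrt T\exp(\Theta(\sqrt{\log(1/\delta)}))$ until it becomes linear in $T$. Hence lazy TS, unlike optimism, admits no bound of the form $\sqrt T\,\mathrm{polylog}(T/\delta)$. Within our class of schedules, an additional $\Theta(\log(1/\delta))$ draws are necessary and sufficient for the optimal rate $\sqrt{T\log(1/\delta)}$. Finally, no rule that selects among $o(\log(1/\delta)/\log T)$ samples has sublinear regret with probability $1-\delta$.

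## 1 Introduction

Optimism and Thompson sampling are the two standard ways of exploring an unknown control system. In LQ control, the optimistic algorithm OFU-LQ [2] has regret $\sqrt T\,\mathrm{polylog}(T/\delta)$ with probability $1-\delta$, and it changes its policy only $O(\log T)$ times. TS was first analyzed with the same lazy updates in a Bayesian setting [3]. Abeille and Lazaric [5] argued that lazy updates are too rare in the frequentist setting, because a random parameter is only sometimes useful. They capped the episode length at $\tau$ and obtained, for scalar systems, a bound of order $T/\tau+\sqrt{\tau T}$, which is at best $T^{2/3}$. They asked whether the analysis extends to higher dimension, and whether this trade-off is a true limitation of randomized exploration. Later work reached $\widetilde O(\sqrt T)$ by resampling at every step in scalar systems [6], or at a constant period after a phase of injected noise in general systems [11]. An asymptotic almost sure rate is also known for geometric episodes [9]. These upper bounds leave open how much resampling is needed.

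In this paper we determine the trade-off, without injected noise or a known stabilizing controller. It is a real limitation, and it concerns the confidence level. A run of similar samples can stall learning, and only further independent draws make such a run unlikely. We compute the cost of a stall and show that it governs the regret from both sides. The analysis has three ingredients: **1)** an anti-concentration inequality showing that a sampled gain excites every poorly explored direction, **2)** a multi-scale count of the samples that fail to do so, and **3)** a change of measure that produces a stall. None of them uses the probability of being optimistic.

## 2 Preliminaries

**The control problem.** The state $x_t\in\mathbb R^n$ and the control $u_t\in\mathbb R^d$ satisfy
$$x_{t+1}=\theta_*^\top z_t+\epsilon_{t+1},\qquad c_t=x_t^\top Qx_t+u_t^\top Ru_t,\qquad x_0=0 .$$
Here $z_t=(x_t;u_t)$, the parameter $\theta_*^\top=(A_*,B_*)$ is unknown, and $Q,R\succ0$ are known. For a stabilizable $\theta^\top=(A,B)$, let $P(\theta)$ be the Riccati solution, $K(\theta)$ the optimal gain, and $J(\theta)=\operatorname{Tr}P(\theta)$ the optimal average cost. We set
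$$H=(I;K),\qquad A_c=\theta^\top H,\qquad G=PA_c,\qquad \Psi=R+B^\top PB .$$
A star denotes evaluation at $\theta_*$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|\theta\|_V^2=\operatorname{Tr}\theta^\top V\theta$.

**Assumption 1.** The $\epsilon_t$ are i.i.d. $\mathcal N(0,I)$.

**Assumption 2.** The learner knows a compact set $\mathcal S$ of stabilizable parameters such that:

- (i) $\mathcal S$ contains a ball of radius $r_0>0$ around $\theta_*$, and $A_*\ne0$;
- (ii) for some norm on $\mathbb R^n$ and some $\rho<1$, every $A_c(\theta)$ with $\theta\in\mathcal S$ has operator norm at most $\rho$.

Part (ii) is the contraction property used in [2, 5]. It is automatic when $n=1$, and also when $\mathcal S$ is a small ball. It allows sampled gains that destabilize the true system. The excluded case $A_*=0$ is the one where the optimal control is zero for every $B_*$.

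Constants $c,C>0$ may change from line to line. They depend only on $(\mathcal S,Q,R,\theta_*)$, and they are uniform when $\theta_*$ varies in a small neighborhood. The next two lemmas are proved in App. A.

**Lemma 1.** *The maps $P$ and $K$ are smooth near $\mathcal S$. Uniformly on $\mathcal S$, for every direction $\dot\theta^\top=(\dot A,\dot B)$,*
$$dK(\theta)[\dot\theta]=-\Psi^{-1}\dot B^\top G+O(\|\dot\theta^\top H\|),\qquad \|G\|\ge c\|A\| .$$

**Lemma 2.** *For every small $\alpha>0$ there is $\theta_\alpha$ with $\|\theta_\alpha-\theta_*\|\le C\alpha$ whose gain $K_\alpha$ satisfies, for all $z=(x;u)$,*
$$\|(\theta_\alpha-\theta_*)^\top z\|\le\alpha\|u-K_\alpha x\|,\qquad \|K_\alpha-K_*\|\ge c\alpha,\qquad J(\theta_\alpha)\ge J(\theta_*)+c\alpha^2 .$$

**The learning problem.** The regret and its quantile are
$$R(T)=\sum_{t<T}\big(c_t-J(\theta_*)\big),\qquad R_\delta(T)=\inf\{x:\mathbb P(R(T)>x)\le\delta\}.$$
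Throughout, $b=\log(1/\delta)$. We use
$$V_t=I+\sum_{s<t}z_sz_s^\top,\quad \widehat\theta_t=V_t^{-1}\sum_{s<t}z_sx_{s+1}^\top,\quad X_t=\sum_{s<t}x_sx_s^\top,\quad \beta_t=\|\widehat\theta_t-\theta_*\|_{V_t}.$$
Non-integer time indices are rounded up. The following is Thm. 1 of [1], applied to each column with regularizer $U+I$.

**Proposition 1.** *Fix $U\succ0$ and $g\ge1$. With probability at least $1-e^{-g}$, every $t$ with $V_t\succeq U$ satisfies $\beta_t^2\le C\big(g+\log(\det V_t/\det U)\big)$.*

## 3 Thompson Sampling for LQR

A *schedule* is a function $\tau:(0,\infty)\to[2,\infty]$ such that $\tau(t)$ is nondecreasing and $\tau(t)/t$ is nonincreasing.

> **Algorithm TS$(\sigma,\tau)$.** For $t=0,1,\dots$, with $t'$ the time of the last draw:
> 1. If $t=0$, or $\det V_t>2\det V_{t'}$, or $t-t'\ge\tau(t)$, draw $\widetilde\theta_t=\widehat\theta_t+\sigma V_t^{-1/2}\eta_t$. Here $\eta_t$ is a standard Gaussian matrix, conditioned on $\widetilde\theta_t\in\mathcal S$.
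> 2. Otherwise keep $\widetilde\theta_t=\widetilde\theta_{t-1}$.
> 3. Apply $u_t=K(\widetilde\theta_t)x_t$.

A constant $\tau$ gives the algorithm of [5], with its perturbation scale, of order $\sqrt{\log(T/\delta)}$, held fixed. The choice $\tau=\infty$ gives the lazy rule of [2, 3]. The choice $\sigma=1$ is exact posterior sampling for a Gaussian prior restricted to $\mathcal S$.

The length condition triggers at most $N_\tau=\int_0^T dt/\tau(t)$ draws. With high probability, the determinant condition triggers $O(\log T)$ draws (Lem. 3).

## 4 Theoretical analysis

Let $N(t)=1+t/\tau(t)$, which is roughly the number of draws between times $t/2$ and $t$. Define the *cost of a stall of depth $L$* by
$$I_t(L)=\int_0^L(L-u)\,N(te^{-u})\,du .$$
Let $L_t(g)$ solve $I_t(L)=g$, and write $L_t=L_t(b)$. Finally, set
$$\Omega=\sigma+\frac b\sigma,\qquad \Phi(a)=\max_{1\le t\le T}\ \min\big\{t,\ \Omega\sqrt t\,e^{aL_t}\big\}.$$

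**Theorem 1.** *Under Asm. 1 and 2 there are constants $c,C,b_0$ and an absolute constant $\gamma>0$ with the following property. Let $b_0\le b\le T^\gamma$ and $1\le\sigma\le T^\gamma$, and suppose that $\sigma^2\ge b$ or that $\mathcal S$ is convex. Then, for every schedule $\tau$, the regret of TS$(\sigma,\tau)$ satisfies*
$$c\,\Phi(c)\ \le\ R_\delta(T)\ \le\ C\,\Phi(C).$$

The formula can be read as follows. Suppose that information stops growing at time $t_0=te^{-L}$. The regret is then about $\Omega/\sqrt{t_0}$ per step. To prolong the stall, a sample drawn at time $s$ must fall in a set whose probability is a power of $t_0/s$. The stall therefore lasts until time $t$ with probability $\exp(-\Theta(I_t(L)))$.

**Corollary 1.** *Under the conditions of Thm. 1, the following hold.*

1. ***Lazy updates.*** *If $\tau=\infty$, then $R_\delta(T)\asymp\min\{T,\ \Omega\sqrt T e^{\Theta(\sqrt b)}\}$.*
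2. ***Constant cap.*** *If $\tau$ is constant, then $c\,\Omega\sqrt T\le R_\delta(T)\le C(\Omega\sqrt T+b\tau)$. If moreover $b\ge C\log^2T$, then $R_\delta(T)\ge c\min\{T,b\tau/\log T\}$.*
3. ***Number of draws.*** *For $\sigma^2=b$, some schedule with $N_\tau\le Cb$ has $R_\delta(T)\le C\sqrt{bT}$. Conversely, every scale and schedule satisfy*
$$R_\delta(T)\ge c\min\Big\{T,\ \sqrt{bT}\,\exp\big(c\min\{\sqrt b,\ b/N_\tau\}\big)\Big\}.$$

No policy has $R_\delta(T)<c\sqrt{bT}$ (App. B). By part 2, the cap $\tau=T^{1/3}$ chosen in [5] attains this optimal rate when $\sigma^2=b$, in every dimension. By part 1, removing the cap gives regret at least $c\sqrt Te^{c\sqrt{\log T}}$ already at $\delta=1/T$.

The next result shows that a more clever resampling rule cannot remove the limitation. Call a controller *sample-based* if it works as follows. It draws parameters as in step 1, at arbitrary stopping times and with arbitrary adapted scales $\sigma\ge1$. At each step it applies the optimal gain of one of the parameters drawn so far.

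**Theorem 2.** *Under Asm. 1 and 2(i), for $T\ge C$ and $k\ge1$, every sample-based controller satisfies*
$$\mathbb P\big(R(T)\ge cT\ \text{ or more than $k$ parameters are drawn before time $T$}\big)\ \ge\ \tfrac12T^{-Ck}.$$

For example, take $\delta=\exp(-\log^3T)$. Optimism has regret $\sqrt T\,\mathrm{polylog}\,T$ with $O(\log T)$ parameters. Every sample-based controller with $o(\log^2T)$ parameters has linear $R_\delta(T)$.

### 4.1 Setting the Stage

For the upper bound we only need $\sigma,b\le T^{1/1000}$. The constant $b_0$ is chosen last, so $b$ and $T$ may be assumed large. Put $\bar b=b+\log T$.

**Regret decomposition.** Let $\Delta_t=\sum_{s<t}\|u_s-K_*x_s\|^2_{\Psi_*}$. The Bellman equation gives
$$R(t)=\Delta_t-x_t^\top P_*x_t+\mathcal M_t,\tag{1}$$
where $\mathcal M$ is the martingale with increments $2\epsilon_{s+1}^\top P_*\theta_*^\top z_s+\epsilon_{s+1}^\top P_*\epsilon_{s+1}-\operatorname{Tr}P_*$. Since $z_s=H_*x_s+(0;u_s-K_*x_s)$, we also have
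$$V_t\preceq 2H_*X_tH_*^\top+(1+C\Delta_t)I,\qquad H_*X_tH_*^\top\preceq2V_t+C\Delta_tI.\tag{2}$$

**Concentration events.** Let $\xi_t=(\theta_*-\widetilde\theta_t)^\top z_t$. The next lemma is proved in App. B.

**Lemma 3.** *There are a constant $C_\beta$, a level $W=C\sigma^2\bar b$, and an event $E$ of probability at least $1-Ce^{-2b}$ on which, for all $t\le T$:*

- *(a) $\beta_t^2\le C_\beta\bar b$, and $\widetilde\theta_t$ lies in $\mathcal E_t=\{\theta:\|\theta-\theta_*\|_{V_t}^2\le W\}$;*
- *(b) $\|x_t\|\le T^{1/100}$, $\det V_T\le T^C$, and $\sum_{s<T}\|\xi_s\|^2\le T^{1/40}$;*
- *(c) $ctI\preceq X_t\preceq CtI$ if $t\ge T^{1/4}$;*
- *(d) $|R(T)-\Delta_T|\le C\sqrt{bT}$.*

By (c), there is a constant $q\ge e$ such that the first diagonal entry of $V$ more than doubles between times $t/q$ and $t/2$. The determinant then more than doubles as well. Thus, on $E$,
$$\text{a draw occurs between times }t/q\text{ and }t/2,\quad\text{whenever } qT^{1/4}\le t\le T.\tag{3}$$

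**The cost of a stall.** The function $N$ is nondecreasing, and $N(at)\le aN(t)$ for $a\ge1$. Hence $I_t$ is convex, $L_t(\cdot)$ is concave, and
$$L^2/2\le I_t(L)\le N(t)L^2/2,\qquad aI_t(L)\le I_t(aL)\le a^2I_t(L)\quad(a\ge1).\tag{4}$$
The length condition triggers at most $aN(t)$ draws in $[t/a,t)$.

### 4.2 Related Work and Challenges

**Optimistic samples.** The analyses in [5, 6, 11] show that a sample is optimistic with constant probability and then average over many draws. We need a finer statement: a sample that is uninformative by a large factor must be polynomially unlikely in that factor. The result of [11] does not require Asm. 2(ii), but it relies on injected noise.

**Growth of the design matrix.** Anti-concentration is used in place of optimism by Faradonbeh et al. [9] for LQ control, and an analysis without optimism is given by Abeille et al. [4] for linear bandits. We follow this route. We combine a bound for one direction with a covering argument, as in [14]. The sensitivity of the gain to changes that are invisible in closed loop (Lem. 1) appears in [12] and underlies the minimax lower bound of [13]. The latter paper also attains the rate $\sqrt{bT}$ for $\delta<1/T$ by injecting noise. The difficulty here is to obtain the correct probability across all time scales, with episode lengths that depend on the samples.

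**Lower bounds.** Indistinguishable models with a higher cost, as in Lem. 2, are classical [7]. Changing the environment to bound regret tails is familiar from bandits [8]. We change the law of the samples as well. Unlike the failure of uninflated linear TS found in [10], the one shown here persists under inflation.

### 4.3 Bounding the Information from Below

**One sample.** While $\widetilde\theta$ is in use, a direction $\phi\in\mathbb R^{n+d}$ receives the signal $\phi^\top z_t=(H(\widetilde\theta)^\top\phi)^\top x_t$. The following lemma, proved in App. C, says that this signal is rarely small when $\phi$ is poorly explored.

**Lemma 4.** *Consider a draw at a time $t$ with $\beta_t^2\le C_\beta\bar b$. For every unit vector $\phi$ and every $r>0$, conditionally on the past,*
$$\mathbb P\big(\widetilde\theta_t\in\mathcal E_t,\ \|H(\widetilde\theta_t)^\top\phi\|\le r\big)\le\chi\,\big[r(1+\|\phi\|_{V_t}/\sigma)\big]^{1/3},$$
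*with $\chi=T^{1/200}$. If $\lambda_{\min}(V_t)\ge T^{1/4}$, one may take $\chi=C$.*

**Time scales.** Let $M$ be a large constant. The other constants in this subsection do not depend on it. For integers $j\ge0$ with $Tq^{-j}\ge1$, put
$$T_j=Tq^{-j},\qquad b_j=b+j,\qquad \ell_j=L_{T_j}(Mb_j),\qquad m_j=\lceil\ell_j/\log q\rceil .$$
By (4), $\ell_j\le\sqrt{2Mb_j}$, so $m_j\le b_j$ when $b_0$ is large. Let $j_*$ be the largest $j$ with $T_j\ge T^{3/4}$.

- An index $j$ is *active* if $T_j\ge\sqrt T$ and $\ell_j\le\frac1{10}\log T$.
- An index $j$ is *clean* if $T_j\ge T^{7/8}$ and both $j$ and $j_*$ are active.

Every index that is not clean satisfies $b_j\ge c\log T$. Indeed, either $j\ge c\log T$, or one of $\ell_j,\ell_{j_*}$ exceeds $\frac1{10}\log T$, which forces $b\ge\log T$.

With a small constant $c_0$ fixed below, define for active $j$
$$y_j=\begin{cases}c_0\,\sigma\sqrt{T_{j+m_j}}&\text{if $j$ is clean,}\\ T^{-1/50}\sigma\sqrt{T_{j+m_j}}&\text{otherwise.}\end{cases}$$
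Then $y_j\ge\sigma^2$ and $e^{-Cb_j}\sigma\sqrt T\le y_j\le\sigma\sqrt T$.

Let $D=TH_*H_*^\top+\sigma\sqrt T\,I$. Let $\vartheta$ be the first $t\le T$ with $\Delta_t>e^b\sigma\sqrt T$, and $\vartheta=\infty$ if there is none. By (2), on $E$,
$$V_t\preceq Ce^bD\qquad\text{for }t<\vartheta,\ t\le T.\tag{5}$$

**Proposition 2.** *On $E$, outside an event of probability $Ce^{-2b}$, every $j$ with $\lceil T_j\rceil<\vartheta$ satisfies*
$$V_{T_j}\succeq e^{-C_1b_j}D,\qquad\text{and}\qquad\lambda_{\min}(V_{T_j})\ge y_j\ \text{ if $j$ is active.}$$

*Proof.* If $j$ is not clean, the first claim follows from $V_t\succeq I$ and $b_j\ge c\log T$. If $j$ is clean, it follows from the second claim, because (2) and Lem. 3(c) give
$$TH_*H_*^\top\preceq Cq^j\big(V_{T_j}+e^b\sigma\sqrt T\,I\big).\tag{6}$$
It therefore suffices to show, for each active $j$, that the second claim fails at $j$ and at no larger index with probability at most $2e^{-2b_j}$. Write $y=y_j$, $m=m_j$ and $N_i=N(T_{j+i})$. Note that $T_{j+m}\ge T^{1/4}$.

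*Step 1: reduction to one direction.* On this event, some unit vector $\phi$ has $\|\phi\|^2_{V_{T_j}}<y$. By (6), it belongs to the deterministic set of unit vectors with $\|\phi\|_D^2\le e^{Cb_j}\sigma\sqrt T$. Take a net of this set in the $D$-norm, with mesh $c\sqrt{e^{-b}y}$. It has at most $e^{Cb_j}$ points. By (5), one of them satisfies
$$\|\phi\|_{V_{T_j}}^2\le4y.\tag{7}$$
Fix a point $\phi$ of the net. We exclude (7) outside an event of probability $2e^{-g}$, where $g=Cb_j$ is large enough for the union bound.

*Step 2: few samples are silent.* For $0\le i<m$, let block $i$ be the interval $[T_{j+i+1},T_{j+i})$, and put $h_i=800y/T_{j+i}$.

A draw at a time $s$ in block $i$ is *eligible* if $\beta_s^2\le C_\beta\bar b$ and $\|\phi\|_{V_s}^2\le4y$. When $j$ is clean we also require $\lambda_{\min}(V_s)\ge T^{1/4}$. The draw is *silent* if it is eligible, lies in $\mathcal E_s$, and satisfies $\|H(\widetilde\theta_s)^\top\phi\|^2\le h_i$.

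By Lem. 4, a draw in block $i$ is silent with conditional probability at most
$$C\chi\Big(\frac{y}{\sigma\sqrt{T_{j+i}}}\Big)^{1/3}\le e^{-\nu_i},\qquad \nu_i=11q+\frac{m-i}6 .$$
In the clean case this inequality fixes $c_0$. In the other case it holds for large $T$. The product over draws of $\frac12\exp(\nu_i\mathbf 1\{\text{silent}\})$ is thus a supermartingale. If $n_i$ is the number of silent draws in block $i$, then with probability at least $1-e^{-g}$,
$$\sum_{i<m}\nu_in_i\le\#\{\text{draws in the $m$ blocks}\}+g.\tag{8}$$

By (5) and the first claim at $j+m$, the determinant grows by a factor at most $e^{Cb_j}$ over these blocks. So the right side of (8) is at most $q\sum_iN_i+Cb_j$.

*Step 3: a stall needs many silent samples.* Put $a_s=H(\widetilde\theta_{s-1})^\top\phi$ if no draw occurs at time $s$, and $a_s=0$ otherwise. This vector is known before $\epsilon_s$ is drawn. Hence $|a_s^\top x_s|\ge\|a_s\|/2$ with conditional probability at least $1/2$. With $h=y/g$, this gives
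$$\mathbb E\big[e^{-(a_s^\top x_s)^2/h}\,\big|\,\text{past}\big]\le\exp\big(-\tfrac1{16}\min\{\|a_s\|^2/h,1\}\big).$$
So, outside an event of probability $e^{-g}$, (7) implies $\sum_{s<T_j}\min\{\|a_s\|^2,h\}\le80y$. Since $h_i\le h$, at most $T_{j+i}/10$ steps have $\|a_s\|^2>h_i$.

Consider the interval $[T_{j+i}/2,T_{j+i})$. At least $T_{j+i}/5$ of its steps have no draw, because $\tau\ge2$ and the determinant triggers only $O(\log T)$ draws. So at least $T_{j+i}/10$ of these steps have $\|a_s\|^2\le h_i$.

By (3), the samples used at these steps were drawn in block $i$. They are eligible by (7) and Lem. 3(a). For clean $j$ we also use $T_{j+m}\ge T_{j_*}$ and $\lambda_{\min}(V_{T_{j_*}})\ge y_{j_*}\ge T^{1/4}$. These samples are therefore silent. Each covers at most $\tau(T_{j+i})$ of the steps, so
$$n_i\ge\max\Big\{1,\frac{T_{j+i}}{10\,\tau(T_{j+i})}\Big\}\ge\frac{N_i}{11}.$$

*Step 4: conclusion.* Substituting into (8) gives $\sum_{i<m}(m-i)N_i\le Cb_j$. On the other hand,
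$$(\log q)^2\sum_{i<m}(m-i)N_i\ge I_{T_j}(m\log q)\ge Mb_j .$$
This is a contradiction for large $M$. ∎

### 4.4 Final Bound

Let $\Delta^{(j)}$ be the contribution to $\Delta_{T\wedge\vartheta}$ of the episodes that start in $[T_j,T_{j-1})$. App. D derives the following from Prop. 2.

**Lemma 5.** *Outside a further event of probability $Ce^{-2b}$, every active $j\ge1$ satisfies*
$$\Delta^{(j)}\le\Omega\sqrt{T_j}\,e^{\ell_j}\times\begin{cases}C(1+j)&\text{if $j$ is clean,}\\ T^{1/40}&\text{otherwise.}\end{cases}$$

**Plugging everything together.** Let $\Phi=\Phi(10M)$, and note that $\Phi\ge\Omega\sqrt T$. By concavity, $\ell_j\le ML_{T_j}+\sqrt{2Mj}$.

If $j$ is not active, then $T_j\le\Phi$. Indeed, either $T_j<\sqrt T$, or $ML_{T_j}\ge\frac1{20}\log T$ and so $\sqrt{T_j}e^{10ML_{T_j}}\ge T_j$. By (3) and Lem. 3(c), the episodes that start before time $q\Phi$ contribute at most $C\Phi$.

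It remains to treat the indices with $T_j>\Phi$. They are active and satisfy $\Omega\sqrt{T_j}e^{2ML_{T_j}}\le\Phi$. Hence
$$\Omega\sqrt{T_j}\,e^{\ell_j}\le\Phi\,e^{\sqrt{2Mj}}\big(\Omega\sqrt{T_j}/\Phi\big)^{1/2}.$$

- For clean $j$, the last factor is at most $q^{-j/4}$. These indices contribute $C\Phi$ in total.
- For the other indices, either $T_j<T^{7/8}$, or $j_*$ is not active and $\Phi\ge T^{3/4}$. In both cases the last factor is at most $T^{-1/32}$. There are at most $\log T$ such indices, so they contribute at most $\Phi$.

Thus $\Delta_{T\wedge\vartheta}\le C\Phi\le C\Omega\sqrt Te^{C\sqrt b}$. This is less than $e^b\sigma\sqrt T$ when $b_0$ is large, so $\vartheta=\infty$. Since $\Omega\ge\sqrt b$, Lem. 3(d) gives $R(T)\le C\Phi$. The total failure probability is $Ce^{-2b}\le\delta$. This proves the upper bound in Thm. 1.

When $b$ is a fixed large constant and the horizon is large, the index $0$ is clean. The proof then also gives the following.

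**Corollary 2.** *Let $t\ge C$ and $\sigma\le t^{1/1000}$, and suppose that $\sigma^2\ge C$ or that $\mathcal S$ is convex. With probability at least $0.99$, the event $E$ for horizon $t$ holds, $\Delta_t\le C\sigma\sqrt t$, and $V_t\succeq c\,(tH_*H_*^\top+\sigma\sqrt t\,I)$.*

### 4.5 Lower Bounds

We construct laws $\mathbb Q\ll\mathbb P$ under which the regret is large. If $\mathbb Q(F)\ge1/2$ and $\log(d\mathbb Q/d\mathbb P)\le g$ on $F$, then $\mathbb P(F)\ge e^{-g}/2$.

Given $\alpha$, put $Z_t=\sum_{s<t}\|u_s-K_\alpha x_s\|^2$. By Lem. 2,
$$\|\theta_\alpha-\theta_*\|^2_{V_t}\le C\alpha^2(1+Z_t),\qquad \Delta_t\ge c\alpha^2\lambda_{\min}(X_t)-CZ_t.\tag{9}$$

**Stalling from the start.** Fix a small constant $\alpha$ and a time $t\in[\sqrt T,T]$. Under $\mathbb Q$, the system is $\theta_*$, and every draw before time $t$ is uniform on the ball of radius $T^{-1/2}$ around $\theta_\alpha$.

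All these gains are close to $K_*$, so their true closed loops contract in the norm defined by $P_*$. By (F1) and (F2) of App. B, Prop. 1, (1) and (9), the following hold with $\mathbb Q$-probability at least $0.9$:
$$ctI\preceq X_t\preceq CtI,\qquad Z_t\le C,\qquad \max_{s\le t}\beta_s^2\le C\log T,\qquad R(t)\ge ct .$$
On this event, each drawn $\theta$ satisfies $\|\theta-\widehat\theta_s\|^2_{V_s}\le C\log T$ by (9). For any $\sigma\ge1$, the sampling density at $\theta$ under $\mathbb P$ is at least $\exp(-\frac12\|\theta-\widehat\theta_s\|^2_{V_s})/\mathrm{vol}(\mathcal S)$. So each draw contributes a factor at most $T^C$ to $d\mathbb Q/d\mathbb P$.

Take $t=T$, and stop at time $T$ or just before draw number $k+1$, whichever comes first. This proves Thm. 2. ∎

**The lower bound in Thm. 1.** Take $\gamma=1/4000$, and let $c_1$ be a small constant. We show that for each $t\in[\sqrt T,T]$, with probability greater than $\delta$,
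$$R(T)\ge c\min\{t,\ \Omega\sqrt t\,e^{c_1L_t/2}\}-C\sqrt T.\tag{10}$$
This suffices, because $\Phi(c_1/2)\ge\Omega\sqrt T\ge\sqrt{b_0T}$. In each construction, $\mathbb Q$ uses the true system and sampler from time $t$ on. By Lem. 6 in App. B, the regret on $[t,T)$ is then at least $-C\sqrt T$ with $\mathbb Q$-probability $0.99$.

Suppose first that $c_1L_t>\frac14\log T$, and stall from the start. The number of draws before time $t$ is at most $C\int_1^tN(s)\,ds/s$. By (4),
$$\log\frac{d\mathbb Q}{d\mathbb P}\le C\log T\int_1^t\frac{N(s)}s\,ds\le CI_t(2\log T)\le Cc_1b .$$
This gives (10) when $c_1$ is small.

**Stalling from an intermediate time.** Suppose now that $c_1L_t\le\frac14\log T$, and put $t_0=te^{-c_1L_t}\ge T^{1/4}$. Let $C_2\ge q$ be a large constant. If $t<C_2t_0$, replace $t_0$ by $t$, which only changes the constant in (10). With a small constant $c_2$, set
$$L=\log(t/t_0),\qquad y=\sigma\sqrt{t_0},\qquad \alpha^2=c_2\,\frac{\sigma^2+b}y=c_2\frac{\Omega}{\sqrt{t_0}} .$$
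Our goal is a regret of order $\alpha^2t$. Let $\theta_\circ=\theta_\alpha$ if $\sigma^2\le b$, and $\theta_\circ=\theta_*$ otherwise. In both cases $t_0\|K(\theta_\circ)-K_\alpha\|^2\le Cy$.

*Step 1: definition of $\mathbb Q$.* The system is $\theta_\circ$ until time $t$. Let $s_1$ be the first draw time at or after $t_0$, or $t$ if that is earlier. Before $s_1$ the sampler is unchanged.

Apply Cor. 2 to the system $\theta_\circ$ at horizon $t_0$, and also at horizon $qt_0$ if $t_0<t$. Together with (3), this gives an event $\mathcal A$ of probability at least $0.98$, determined before the draw at $s_1$, on which
$$s_1\le qt_0,\quad Z_{s_1}\le Cy,\quad \operatorname{Tr}X_{s_1}\le Ct_0,\quad\|x_{s_1}\|\le T^{1/100},\quad V_{t_0}\succeq cD_\alpha .$$
Here $D_\alpha=t_0H(\theta_\alpha)H(\theta_\alpha)^\top+yI$.

On $\mathcal A$, each draw at a time $s\in[s_1,t)$ is made uniformly on the ellipsoid
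$$\{\theta:\ \|\theta-\theta_\alpha\|_{V_s}\le\sigma t_0/s\}.$$
This ellipsoid lies in $\mathcal S$, because $\alpha$ and $\sigma^2/y$ are small.

*Step 2: information stalls.* The new gains are close to $K(\theta_\circ)$, so their closed loops contract. By (F1) and (F2), except with probability $0.01$, we have $csI\preceq X_s\preceq CsI$ for all $s\in[t_0,t]$. As in (3), the sample in use at a time $s\in[s_1,t)$ was drawn after time $cs$. Hence
$$Z_t\le Cy+\frac{C\sigma^2t_0^2}{y}\sum_{s_1\le s<t}\frac{\|x_s\|^2}{s^2}\le Cy+\frac{C\sigma^2t_0}y\le Cy .$$
As in (2), it follows that $cD_\alpha\preceq V_s\preceq C(s/t_0)D_\alpha$ on $[t_0,t]$.

Apply Prop. 1 to $\theta_\circ$ with $U=cD_\alpha$, and use (9) when $\theta_\circ=\theta_*$. Except with probability $0.01$,
$$\|\widehat\theta_s-\theta_\alpha\|^2_{V_s}\le C\sigma^2\log(es/t_0)\qquad\text{for all }s\in[t_0,t].$$

*Step 3: the likelihood ratio.* On $\mathcal S$, the sampling density under $\mathbb P$ is at least the unconditioned Gaussian density. Comparing it with the uniform density on the ellipsoid, the factors involving $\sigma$ and $\det V_s$ cancel. A modified draw at time $s$ therefore contributes at most $C\log(es/t_0)$ to $\log(d\mathbb Q/d\mathbb P)$.

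There are no modified draws unless $L\ge1$. In that case at most $CL$ of them are triggered by the determinant. At most $eN(te^{-i})$ of them are triggered by length in $[te^{-i-1},te^{-i})$. By (4), their total contribution is at most
$$CL^2+CI_t(L+2)\le CI_t(L)\le Cc_1b .$$

If $\theta_\circ=\theta_\alpha$, the change of system contributes $\sum_{s<t}(w_s^\top\epsilon_{s+1}+\frac12\|w_s\|^2)$, where $w_s=(\theta_\alpha-\theta_*)^\top z_s$. By Markov's inequality for the exponential martingale, this is at most $\sum_s\|w_s\|^2+5$ with probability $0.99$. Moreover $\sum_s\|w_s\|^2\le\alpha^2Z_t\le Cc_2b$.

Choosing $c_1$ and $c_2$ small gives $\log(d\mathbb Q/d\mathbb P)\le b-1$.

*Step 4: the regret.* There are three cases.

- If $\theta_\circ=\theta_\alpha$, Lem. 2 and Lem. 6 give $R(t)\ge c\alpha^2t-C\sqrt T$ with probability $0.99$.
- If $\theta_\circ=\theta_*$ and $t\ge C_2t_0$, then $\alpha^2t\ge c_2C_2y$. For large $C_2$, (9) gives $\Delta_t\ge c\alpha^2t$.
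- If $\theta_\circ=\theta_*$ and $t=t_0$, evaluate (2) on a unit vector in $\ker H_*^\top$. This gives $1+C\Delta_t\ge\lambda_{\min}(V_t)\ge cy$, so again $\Delta_t\ge c\alpha^2t$.

In the last two cases, (1) gives $R(t)\ge\Delta_t-C\sqrt T$ except with probability $0.01$. All the events used hold together with $\mathbb Q$-probability above $1/2$. Since $\alpha^2t=c_2\Omega t/\sqrt{t_0}$, this proves (10) and completes the proof of Thm. 1. ∎

## 5 Discussion

We characterized the high-probability regret of TS in LQ control as a function of its resampling schedule. This answers both questions of [5] under Asm. 1 and 2. The guarantee extends to every dimension, and their episode cap already gives the optimal rate. The limitation they suspected also exists: the number of parameters that TS must draw grows with $\log(1/\delta)$, while optimism needs only $O(\log T)$ in the same range of $\delta$.

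Several points remain open. **1)** The constants in the two exponents of Thm. 1 are not matched, and we did not track their dependence on the dimension or optimize $\gamma$. **2)** Thm. 1 uses the contraction in Asm. 2(ii), and it needs a convex $\mathcal S$ when $\sigma^2<b$. **3)** For arbitrary adaptive rules, Thm. 2 requires $cb/\log T$ draws. We do not know whether the optimal rate requires $cb$ draws in that generality.

## A Control theory

**Proof of Lem. 1.** Smoothness follows from the implicit function theorem, as in Lem. 1 of [5]. The optimal gain satisfies
$$RK+B^\top G=0,\qquad P=Q+K^\top RK+A_c^\top PA_c .$$
Put $\dot M=\dot\theta^\top H$. Differentiating the second equation and using the first gives
$$dP-A_c^\top\,dP\,A_c=G^\top\dot M+\dot M^\top G,$$
so $dP=O(\|\dot M\|)$. Differentiating the first equation gives
$$\Psi\,dK+\dot B^\top G+B^\top(P\dot M+dP\,A_c)=0 .$$
Finally, $A=A_c-BK=(P^{-1}+BR^{-1}B^\top)G$, so $\|A\|\le C\|G\|$. ∎

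**Proof of Lem. 2.** Since $G_*\neq0$, there are unit vectors $e\in\mathbb R^n$ and $v\in\mathbb R^d$ with $G_*^\top e\ne0$. Put $B_\alpha=B_*+\alpha ev^\top$. By the implicit function theorem, the equation
$$A_\alpha=A_*-\alpha ev^\top K(A_\alpha,B_\alpha)$$
has a smooth solution near $\alpha=0$. Then $(\theta_\alpha-\theta_*)^\top z=\alpha ev^\top(u-K_\alpha x)$.

At $\alpha=0$, the derivative of $\theta_\alpha$ satisfies $\dot\theta^\top H_*=0$. By Lem. 1, the derivative of $K_\alpha$ is $-\Psi_*^{-1}ve^\top G_*\ne0$.

The gain $K_\alpha$ has the same closed loop on both systems. So $J(\theta_\alpha)$ equals the average cost of $K_\alpha$ on $\theta_*$. The stationary covariance is at least $I$, so by (1) this cost is at least $J(\theta_*)+c\|K_\alpha-K_*\|^2$. ∎

## B Material

We use four standard facts, valid for any policy.

- **(F1)** With probability at least $1-e^{-t}$, $\sum_{s\le t}\|\epsilon_s\|^2\le Ct$.
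- **(F2)** For each constant $C'$, with probability at least $1-Ce^{-ct}$, the bound $\operatorname{Tr}X_t\le C't$ implies $X_t\succeq ctI$. Indeed, for a unit vector $v$, we have $|v^\top x_s|\ge1/2$ with conditional probability at least $1/2$. Apply Azuma's inequality on a net of constant mesh.
- **(F3)** Let $\zeta_k\ge0$ satisfy $\mathbb E[e^{\zeta_k/4}\mid\text{past}]\le C$, and let the weights $w_k\in[0,\bar w]$ be predictable. With probability at least $1-e^{-g}$, $\sum w_k\zeta_k\le C(\sum w_k+\bar wg)$. This follows from $\mathbb E[e^{w_k\zeta_k/4\bar w}\mid\text{past}]\le C^{w_k/\bar w}$.
- **(F4)** We have $\det V_{t+1}=(1+\|z_t\|^2_{V_t^{-1}})\det V_t$. Within an episode started at $t'$, we have $V_t\preceq2V_{t'}$.

**Proof of Lem. 3.** As long as the previous states are bounded by $T^{1/100}$, we have $\det V_t\le T^C$. Prop. 1 with $U=I$ then gives $\beta_t^2\le C_\beta\bar b$.

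The set $\mathcal S$ contains $\{\|\theta-\theta_*\|_{V_t}\le r_0\}$, so the unconditioned Gaussian gives it mass at least $e^{-C\bar b}$. A union bound gives $\|\eta_t\|^2\le C\bar b$ at all such draws, and $\max_t\|\epsilon_t\|^2\le C\bar b$, with probability at least $1-Ce^{-2b}$. With (F4), this proves (a) until the state bound fails. Until then,
$$\|\xi_t\|^2\le\min\{W\|z_t\|^2_{V_t^{-1}},\ C\|x_t\|^2\},\qquad x_{t+1}=A_c(\widetilde\theta_t)x_t+\xi_t+\epsilon_{t+1}.\tag{11}$$

To bound the state we use the idea of [2] that growth of the state forces growth of the determinant. Suppose that $\|x_t\|$ first exceeds $T^{1/100}$ at a time $t_1\le T$. Measure the state in the norm of Asm. 2(ii), and consider the steps since it was last below $T^{1/200}$.

Each of these steps multiplies the norm by at most $C$, so at least $c\log T$ of them increase it. By (11), an increasing step has $\|\xi_t\|\ge cT^{1/200}$, and hence $\|z_t\|^2_{V_t^{-1}}\ge T^{1/200}$. By (F4), $\log\det V_{t_1}\ge c\log^2T$. This contradicts $\det V_{t_1}\le T^C$.

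Now (11) and (F4) give $\sum_t\|\xi_t\|^2\le C(W+T^{1/50})\log T\le T^{1/40}$, which completes (b). By contraction, for all $t'\le t$,
$$\sum_{s=t'}^{t}\|x_s\|^2\le C\Big(\|x_{t'}\|^2+\sum_{s=t'}^{t-1}\big(\|\epsilon_{s+1}\|^2+\|\xi_s\|^2\big)\Big).\tag{12}$$
Together with (F1) and (F2), this gives (c). Part (d) follows from (1), the Gaussian martingale inequality for the linear part of $\mathcal M$, and Bernstein's inequality for its quadratic part. ∎

**Lemma 6.** *Suppose that on $[t,t')\subset[0,T]$ the system is $\theta\in\mathcal S$ and the noise is $\mathcal N(0,(1+h)I)$, where $0\le h\le1$. For any policy, with probability at least $0.99$,*
$$\sum_{t\le s<t'}c_s\ge(1+h)(t'-t)J(\theta)-C\sqrt T .$$

*Proof.* We may assume that $t'-t\ge2\sqrt T$ and that the left side is at most $2TJ(\theta)$. Then $\sum\|z_s\|^2\le CT$, so some $s\in[t'-2\sqrt T,t')$ has $\|x_s\|^2\le C\sqrt T$. Apply the analogue of (1) for $\theta$ on $[t,s)$. Its martingale, stopped before $\sum\|z_s\|^2$ exceeds $CT$, has variance at most $CT$. Doob's inequality concludes. ∎

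**Optimality of $\sqrt{bT}$.** Let $b_0\le b\le T$, and let $\mathbb Q$ multiply the noise covariance by $1+h$, where $h=c\sqrt{b/T}$. Under $\mathbb Q$, the log-likelihood ratio has mean and variance $O(Th^2)$. For small $c$, it is therefore at most $b-1$ with probability $0.9$. By Lem. 6, every policy has $R_\delta(T)\ge hTJ(\theta_*)-C\sqrt T\ge c\sqrt{bT}$.

## C Proof of Lem. 4

We drop the time index.

*Step 1: thin sets are unlikely.* Let $U$ be a parameter direction with $\|U\|=1$. Let $\mathcal B\subset\mathcal S$ meet every line parallel to $U$ in a set of length at most $l$. We claim that
$$\mathbb P(\widetilde\theta\in\mathcal B)\le\chi_0\,l\,(1+\|U\|_V/\sigma),\tag{13}$$
with $\chi_0=T^{1/400}$ in general, and $\chi_0=C$ if $\lambda_{\min}(V)\ge T^{1/4}$.

In the second case, the unconditioned Gaussian gives $\mathcal S$ mass at least $1/2$. Its conditional density on each line is at most $\|U\|_V/\sigma$, and (13) follows.

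In general, let
$$f(\theta)=e^{-\|\theta-\widehat\theta\|_V^2/2\sigma^2}\mathbf 1_{\mathcal S}(\theta),\qquad F(w)=\max_sf(w+sU)\quad(w\perp U).$$
The probability in (13) is at most $l\int F/\int f$. Put $a=\min\{r_0/2,\sigma/\|U\|_V\}$. Let $\kappa\in(0,1)$ be such that $\kappa\theta+(1-\kappa)\theta'\in\mathcal S$ for all $\theta\in\mathcal S$ and all $\theta'\in\theta_*+[-a,a]U$. By convexity of the squared norm,
$$f\big(\kappa\theta+(1-\kappa)\theta'\big)\ge f(\theta)\,e^{-(1-\kappa)(1+\beta^2/\sigma^2)} .$$
As $\theta'$ varies, these points fill a segment of length $2a(1-\kappa)$ parallel to $U$. Taking $\theta$ to maximize $f$ on each line and integrating over the lines gives
$$\int f\ \ge\ 2a(1-\kappa)\,\kappa^{n(n+d)-1}e^{-(1-\kappa)(1+\beta^2/\sigma^2)}\int F .$$

A small constant $\kappa$ is always admissible. If $\sigma^2\ge b$, it yields $\chi_0\le CT^{C/b_0}$. If $\mathcal S$ is convex, we may take $1-\kappa=(2+\beta^2/\sigma^2)^{-1}$, which yields $\chi_0\le C\bar b$. Both bounds are at most $T^{1/400}$.

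*Step 2: uninformative parameters form thin sets.* Put $\mu=[r(1+\|\phi\|_V/\sigma)]^{1/3}$. We may assume that $\mu$ is below a small constant, since otherwise the lemma is trivial. Write $\phi=(p;v)$ and $\psi(\theta)=H(\theta)^\top\phi=p+K(\theta)^\top v$. For the standard basis $e_1,\dots,e_n$ of $\mathbb R^n$, let
$$\mathcal B_i=\{\theta\in\mathcal S:\ \|\psi(\theta)\|\le r,\ \|G(\theta)^\top e_i\|\ge\mu\}.$$
If this set is nonempty, then $\|v\|\ge c$. Consider the direction $U=\phi e_i^\top$, for which $\|U\|_V=\|\phi\|_V$ and $U^\top H=e_i\psi^\top$. By Lem. 1,
$$d\psi(\theta)[U]=-(v^\top\Psi^{-1}v)\,G^\top e_i+O(\|\psi(\theta)\|).$$
Since $r\le\mu^3$, this derivative has norm at least $c\mu$ on $\mathcal B_i$.

The second derivatives of $\psi$ are bounded near $\mathcal S$. So along a line parallel to $U$, within distance $c\mu$ of a point of $\mathcal B_i$, some projection of $\psi$ is monotone with slope at least $c\mu$. The part of $\mathcal B_i$ in that interval has length at most $Cr/\mu$. Since $\mathcal S$ is bounded, $C/\mu$ such intervals cover $\mathcal B_i$ on the line. Applying (13) with $l=Cr/\mu^2$ gives $\mathbb P(\widetilde\theta\in\mathcal B_i)\le C\chi_0\mu$.

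*Step 3: the remaining parameters.* By Lem. 1, a parameter with $\|\psi\|\le r$ that lies in no $\mathcal B_i$ has $\|A\|\le C\mu\le\|A_*\|/2$.

If $\lambda_{\min}(V)\ge T^{1/4}$, then $\mathcal E$ contains no such parameter, and we are done. Otherwise, suppose that $\mathcal S\cap\mathcal E$ contains one, say $\theta'$, and let $U=(\theta'-\theta_*)/\|\theta'-\theta_*\|$. Then $\|U\|_V\le C\sqrt W$, and the $A$-component of $U$ has norm at least $c$. The set $\{\|A\|\le C\mu\}$ therefore meets each line parallel to $U$ in length at most $C\mu$. By (13), its probability is at most $C\chi_0\mu\sqrt{\bar b}$.

Since $C\chi_0\sqrt{\bar b}\le T^{1/200}$, the lemma follows. ∎

## D Regret proofs

**Proof of Lem. 5.** We only consider draws made before time $\vartheta$. By (3), the episodes that start in $[T_j,T_{j-1})$ end by time $q^2T_j$, or are cut at $T$. At their draws, $\lambda_{\min}(V)\ge y_j$ by Prop. 2.

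If $j$ is not clean, Lem. 3 gives
$$\Delta^{(j)}\le CT_jW/y_j\le C\bar b\,T^{1/50}\sigma\sqrt{T_j}\,e^{\ell_j/2},$$
which is enough.

Let $j$ be clean, and let $t_k$ be the draw times in $[T_j,T_{j-1})$. By Prop. 2 and (5), there are at most $C(N(T_j)+b_j)$ of them. Each episode has length at most $\bar\tau=CT_j/N(T_j)$.

Prop. 1 with $U=e^{-C_1b_j}D$ and $g=2b_j$ gives $\beta_{t_k}^2\le Cb_j$. With $\zeta_k=1+\|\eta_{t_k}\|^2$, we get
$$d_k:=\|K(\widetilde\theta_{t_k})-K_*\|^2\le C\min\Big\{1,\ \frac{\sigma^2+b_j}{y_j}\zeta_k\Big\}.$$
Apply (12) in each episode, and then (F3) to the noise terms, with weights $d_k$ and $g=2b_j$. This gives
$$\Delta^{(j)}\le C\sum_kd_kw_k+C(b_j+T^{1/40}),\qquad w_k=\|x_{t_k}\|^2+\bar\tau\le T^{1/50}+\bar\tau .$$

The weight $w_k$ is known before the draw. The conditioning event has probability at least $1/2$ at these draws, so $\mathbb E[e^{\zeta_k/4}\mid\text{past}]\le C$. We apply (F3) again, setting $w_k=0$ whenever these predictable bounds fail. Together with (4), this gives
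$$\sum_kw_k\zeta_k\le CT_j\big(1+b_j/N(T_j)\big)\le CT_j(1+\ell_j^2).$$
Finally, $y_j\ge c\sigma\sqrt{T_j}e^{-\ell_j/2}$ and $(\sigma^2+b_j)/\sigma\le(1+j)\Omega$. The claim follows, and the failure probabilities sum to $Ce^{-2b}$. ∎

**Proof of Cor. 1.**

*Part 1.* Here $N\equiv1$, so $L_t=\sqrt{2b}$.

*Part 2.* If $t\ge b\tau$, then $N(te^{-u})\ge be^{-u}$. Hence $I_t(2)\ge b$ and $L_t\le2$. Smaller values of $t$ contribute at most $b\tau$ to $\Phi$. This proves the upper bound, and taking $t=T$ gives the first lower bound.

For the second lower bound, note that $I_t(L)\le L^2/2+Lt/\tau$. Take $L=(\log T)/c$, with $c$ from Thm. 1, and $t=\min\{T,b\tau/(2L)\}$. If $b\ge L^2$, then $L_t\ge L$, so $\Phi(c)\ge t$.

*Part 3.* The converse follows from $I_T(L)\le L^2/2+LN_\tau$ and $\Omega\ge\sqrt b$.

For the construction, let $a=\min\{1/3,1/(2C)\}$, with $C$ from Thm. 1, and let $w(t)=\log(e^2T/t)$. Define
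$$\tau(t)=\max\Big\{2,\ \frac{a^2\,t\,w(t)^2}{8b}\Big\}\quad\text{for }t\le T,$$
and $\tau(t)=\tau(T)$ afterwards. This is a schedule, and $N_\tau\le4b/a^2$.

Let $t\ge\sqrt{bT}$ and $0\le u\le aw(t)$. Then $te^{-u}\ge c\sqrt b\,T^{1/3}$, and therefore $N(te^{-u})\ge2b/(aw(t))^2$. It follows that $I_t(aw(t))\ge b$, so $e^{CL_t}\le e\sqrt{T/t}$. Smaller values of $t$ contribute at most $\sqrt{bT}$. Hence $\Phi(C)\le2e\sqrt{bT}$. ∎
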